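\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\theoremstyle{definition}
\newtheorem{defin}{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diam}{\operatorname{diam}}

\title{Lie brackets, normality and the\\ Cantor--Bendixson rank of a time scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how large a compact time scale must be for the classical Lie
bracket rank condition to guarantee normal trajectories of a
delta-differential control system. Suppose that a smooth system
satisfies the condition with depth $r$, that is, with at most $r-1$
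nested differentiations along the dynamics. If the $r$th derived set
of the time scale is nonempty, we prove that normal controls are open
and dense among the rd-continuous controls with a regressive
trajectory. If that set is empty, then on some homeomorphic time
scale there is a smooth regressive system of depth at most $r$ with
no normal control. In particular, under regressivity the
Sussmann--Jurdjevic condition implies accessibility on every
uncountable compact time scale. For analytic systems in $\R^n$ a
nonempty derived set of order $n+2$ suffices at any depth, while
order $n$ does not suffice even for polynomial systems.

\bigskip

\noindent \textbf{Keywords:} time scales, Lagrange problem, abnormal
extremals, accessibility, Lie brackets, Cantor--Bendixson rank,
higher-order $\Delta$-derivatives.

\bigskip

\noindent \textbf{2020 Mathematics Subject Classification:} 49K15, 34N05, 93B05.
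\end{abstract}


\section{Introduction}

The calculus on time scales treats differential and difference
equations within one theory \cite{BP}. In this setting Ferreira and
Torres \cite{FT} studied the Lagrange problem
\begin{equation}
\label{eq:P}
\begin{gathered}
\int_a^b L(t,y(t),u(t))\,\Delta t\longrightarrow\min,\\
y^\Delta(t)=\varphi(t,y(t),u(t)),\qquad y(a)=y_a,\quad y(b)=y_b,
\end{gathered}
\end{equation}
and gave a weak maximum principle for it; see \cite{HZ,BT} for later
versions. Such a principle says nothing about $L$ along a trajectory
that has an abnormal multiplier. We call a control \emph{normal} if
its trajectory has none. For the problem with delta derivatives of
order $r$, abnormal multipliers are excluded in \cite{FT} when the
time scale has at least $2r+1$ points. What replaces this count for a
general $\varphi$?

On a real interval normality is governed by Lie brackets. The rank
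condition of Sussmann and Jurdjevic \cite{SJ} gives reachable sets
with nonempty interior, and Sontag \cite{Sontag} and Coron
\cite{Coron} showed that, in suitable forms, it makes generic controls
normal. Discrete time has its own theory, built on different vector
fields \cite{JS}. On time scales there are rank tests for linear
systems \cite{BPaw,DGJM}, where the time-varying test requires delta
derivatives of the graininess, and accessibility criteria for
nonlinear systems with constant graininess \cite{BKMTW}. We know of no
earlier result that identifies the time scales on which the
\emph{classical} rank condition remains sufficient.

No count of points can do this. The system
\begin{equation}
\label{eq:intro}
y_1^\Delta=u,\qquad y_2^\Delta=y_1+2tu
\end{equation}
is controllable on every real interval. On the infinite time scale
$\{0\}\cup\{2^{-j}:j\ge0\}$ it conserves $y_2-ty_1$, so none of its
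controls is normal. Lebesgue measure is not the right notion of size
either: we shall see that \eqref{eq:intro} is controllable on the
Cantor set.

The right notion is given by the derived sets
$\T^{(1)}\supset\T^{(2)}\supset\cdots$ of the time scale $\T$. One
accumulation point gives all brackets of the control directions, and
each differentiation along the dynamics uses one more level of
accumulation. We prove the following, for regressive trajectories and
with the \emph{depth} of Definition~\ref{def:depth}.
\begin{enumerate}
\item[(i)] If $\T^{(r)}\ne\emptyset$, then generic controls are normal
for every smooth system of depth at most $r$. If $\T$ is uncountable,
the rank condition alone suffices (Theorem~\ref{thm:main} and
Corollary~\ref{cor:SJ}). Nothing is assumed about the regularity of
the graininess or the ratios of the gaps.
\item[(ii)] For each $r$, no weaker topological hypothesis on $\T$
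gives this conclusion (Theorem~\ref{thm:iff}).
\item[(iii)] For analytic systems in $\R^n$ that satisfy the rank
condition, $\T^{(n+2)}\ne\emptyset$ suffices and
$\T^{(n)}\ne\emptyset$ does not (Theorems~\ref{thm:an} and
\ref{thm:poly}).
\end{enumerate}

Several ideas in the proofs have a history. We raise the rank of the
endpoint map one unit at a time, as Krener does \cite{Krener}. On a
single gap, the vector fields of Lemma~\ref{lem:stall} are those used
in \cite{JS}. Iterated accumulation of switching times was used to
produce bracket relations in continuous time by Boarotto and Sigalotti
\cite{BS}, and our treatment of analytic systems is in the spirit of
Sussmann's stratification arguments \cite{Sussmann}.

Section~\ref{sec:prel} fixes notation and recalls what is needed from
the literature. Section~\ref{sec:main} contains the results: smooth
systems in \S\ref{sub:smooth}, together with a version for finite time
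scales; analytic systems in \S\ref{sub:an}; sharpness, through a
problem with higher-order delta derivatives, in \S\ref{sub:HO}; and
polynomial systems in \S\ref{sub:poly}. Section~\ref{sec:ex} gives an
autonomous example.


\section{Time scales and previous results}
\label{sec:prel}

In this paper a \emph{time scale} is a compact set $\T\subset\R$ with
$a=\min\T<b=\max\T$. We use the jump operators $\sigma$ and $\rho$, the
graininess $\mu(t)=\sigma(t)-t$, the delta derivative and
rd-continuity as in \cite{BP}. The $\Delta$-measure is Lebesgue measure
on $\T$ plus a mass $\mu(t)$ at each right-scattered point $t$, and
$\int_s^t$ denotes integration over $[s,t)\cap\T$.

Put $\T^{(0)}=\T$, and let $\T^{(k+1)}$ be the set of accumulation
points of $\T^{(k)}$. These \emph{derived sets} are compact, and each
differs from the preceding one by a countable set. Thus all of them
are nonempty if $\T$ is uncountable. If $u$ is rd-continuous and
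$c\in\T^{(1)}$, then the limit
$$\bar u(c)=\lim_{t\to c,\ t\ne c}u(t)$$
exists. We need the following classical result.

\begin{thm}[\cite{MS}]
\label{thm:MS}
Let $k\ge0$ and $p\ge1$ be integers. Any two compact subsets of $\R$
whose $k$th derived sets have exactly $p$ points are homeomorphic.
\end{thm}

Let $\varphi:\R\times\R^n\times\R^m\to\R^n$ be of class $C^\infty$, and
fix $y_a$. A \emph{control} is a bounded Borel function
$u:\T\to\R^m$. Unless stated otherwise, closeness of controls refers
to the supremum norm. The \emph{trajectory} of $u$ is the solution of
$$y(t)=y_a+\int_a^t\varphi(\tau,y(\tau),u(\tau))\,\Delta\tau .$$
Let $\U$ be the set of controls whose trajectory exists on all of $\T$
and is \emph{regressive}, meaning that
$I+\mu(t)\varphi_y(t,y(t),u(t))$ is invertible for every $t$. Let
$\U_{rd}$ consist of the rd-continuous members of $\U$.

We recall some standard consequences of Picard iteration and
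Gronwall's inequality (cf. \cite{BP,BTcl}). The set $\U$ is open, since
regressivity is a restriction only at the finitely many large gaps.
The endpoint map $E_t(u)=y(t)$ is continuously differentiable on $\U$,
with
\begin{equation}
\label{eq:dE}
dE_t(u)w=\int_a^tR(t,\sigma(\tau))\,
\varphi_u(\tau,y(\tau),u(\tau))\,w(\tau)\,\Delta\tau .
\end{equation}
Here $R$ is the transition matrix of $\eta^\Delta=\varphi_y\eta$, which
is invertible by regressivity. Write $\rk_t(u)$ for the rank of
$dE_t(u)$. Formula \eqref{eq:dE} gives three facts.
\begin{enumerate}
\item[(R1)] $\rk_t(u)$ is nondecreasing in $t$ and depends only on the
values of $u$ on $[a,t)$.
\item[(R2)] $\rk_t$ is lower semicontinuous along uniformly bounded
sequences that converge in $L^1$ to an element of $\U$. Indeed, $y$ and
$R$ then converge uniformly, and $\varphi_u$ converges in $L^1$.
\item[(R3)] The image of $dE_t(u)$ does not change if $w$ is required
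to be continuous.
\end{enumerate}

The weak maximum principle of \cite{FT} has the Hamiltonian
$\psi_0L+\psi^\sigma\varphi$, where $\psi$ is a row vector. Its
\emph{abnormal multipliers}, those with $\psi_0=0$, are the nonzero
solutions of
\begin{equation}
\label{eq:abn}
\psi^\Delta=-\psi^\sigma\varphi_y,\qquad \psi^\sigma\varphi_u=0
\qquad\text{$\Delta$-almost everywhere}.
\end{equation}
The first equation means $\psi(t)=\psi(b)R(b,t)$. By \eqref{eq:dE}, the
solutions of \eqref{eq:abn} form a space of dimension $n-\rk_b(u)$.
Hence $u$ is normal exactly when $\rk_b(u)=n$.


\section{Main results}
\label{sec:main}

We regard a smooth map $X:\R\times\R^n\times\R^m\to\R^n$ as a vector
field in $y$ with parameters $t$ and $u$. Put
$$[X,Y]=Y_yX-X_yY,\qquad DX=X_t+[\varphi,X].$$
These are ordinary derivatives, and they do not involve $\T$.

\begin{defin}
\label{def:depth}
Let $\g_1$ be the real Lie algebra generated by the partial
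derivatives $\partial_u^\gamma\varphi$, $|\gamma|\ge1$. Let $\g_{k+1}$
be the Lie algebra generated by $\g_k\cup D\g_k$, and let
$\g=\bigcup_k\g_k$. Denote the spaces of their values at a point by
$\g_k(t,y,v)$ and $\g(t,y,v)$. The system satisfies the \emph{rank
condition} if $\g(t,y,v)=\R^n$ everywhere. It has \emph{depth at most
$r$} if $\g_r(t,y,v)=\R^n$ everywhere.
\end{defin}

For $\varphi=f(y)+\sum u_ig_i(y)$, the space $\g(t,y,v)$ is the value
at $y$ of the strong accessibility algebra of \cite{SJ}.

\begin{defin}
The system is \emph{generically normal on $\T$} if, for every $y_a$,
the normal controls are dense in $\U_{rd}$.
\end{defin}

\begin{rem}
Normal controls always form an open set, by (R2). By (R3), the
restriction of $E_b$ to $\U_{rd}$ is a submersion at each of them. So
generic normality implies \emph{accessibility}: the reachable set
$E_b(\U_{rd})$ is contained in the closure of its interior.
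\end{rem}


\subsection{The rank condition on time scales}
\label{sub:smooth}

\begin{thm}
\label{thm:main}
Let $r\ge1$ and $c\in\T^{(r)}$. Let $u_0\in\U_{rd}$ have trajectory
$y_0$. Then there are continuous functions $w$, of arbitrarily small
norm, such that
$$\rk_b(u_0+w)\ge\dim\g_r\bigl(c,y_0(c),\bar u_0(c)\bigr).$$
\end{thm}

\begin{cor}
\label{cor:SJ}
A smooth system is generically normal on $\T$ in each of the following
cases:
\begin{enumerate}
\item[(a)] it has depth at most $r$, and $\T^{(r)}\ne\emptyset$;
\item[(b)] it satisfies the rank condition, and $\T^{(k)}\ne\emptyset$
for all $k$ (for instance, $\T$ is uncountable).
\end{enumerate}
\end{cor}

\begin{proof}
Case (a) is immediate. In case (b), compactness gives a point
$c\in\bigcap_k\T^{(k)}$. Given $u_0$, choose $r$ with
$\g_r(c,y_0(c),\bar u_0(c))=\R^n$.
\end{proof}

For linear dynamics we obtain the test of Silverman and Meadows
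\cite{SM}, with ordinary derivatives, and the conclusion covers all
trajectories.

\begin{cor}
\label{cor:lin}
Let $\varphi=A(t)y+B(t)u$, with $A$, $B$ smooth and $I+\mu A$
invertible on $\T$. Put $B_0=B$ and $B_{j+1}=B_j'-AB_j$. If
$[B_0(c),\dots,B_{r-1}(c)]$ has rank $n$ at some $c\in\T^{(r)}$, then
every $y_b$ can be reached from every $y_a$, and problem \eqref{eq:P}
has no abnormal extremals.
\end{cor}

\begin{proof}
The columns of $B_0,\dots,B_{r-1}$ span $\g_r$, and $E_b$ is affine.
\end{proof}

We deduce Theorem~\ref{thm:main} from a statement that involves only
finitely many points of the time scale.

\begin{defin}
A \emph{$k$-cluster}, $k\ge1$, is a subset $C$ of $\T$ with $2^k$
points. Its \emph{error} is $e(C)=\diam C$ if $k=1$. If $k>1$, and $C'$
and $C''$ are the lower and upper halves of $C$, then
$$e(C)=\diam C+\frac{e(C')+e(C'')}{\min C''-\min C'}\, .$$
\end{defin}

\begin{thm}
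\label{thm:finite}
Let $K\subset\R\times\R^n\times\R^m$ be compact, and suppose that
$\dim\g_r\ge d\ge1$ at every point of $K$. There is $\varepsilon>0$,
independent of the time scale, with the following property. Let
$C_1,\dots,C_d$ be $r$-clusters of $\T$ with $e(C_i)\le\varepsilon$,
whose endpoints $\alpha_i=\min C_i$ and $\beta_i=\max C_i$ satisfy
$\beta_i\le\alpha_{i+1}$. Let $u_0\in\U$ be equal to a constant $v_i$ on
each $[\alpha_i,\beta_i)$, and let each point
$(\alpha_i,E_{\alpha_i}(u_0),v_i)$ be interior to $K$. Then $u_0$ is a
limit of controls $u$ with $\rk_b(u)\ge d$.
\end{thm}

\begin{rem}
Theorem~\ref{thm:finite} applies to finite time scales. For $d=n$ it
uses as few as $n(2^r-1)+1$ points, provided they are suitably placed.
\end{rem}

The proofs use four lemmas. We say that $u\in\U$ \emph{stalls} on
$[\alpha,\beta]$, where $\alpha<\beta$ are points of $\T$, if
$\rk_\beta(u')\le\rk_\alpha(u)$ for all $u'$ near $u$.

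\begin{lem}
\label{lem:ind}
Let $u_0\in\U$, and let
$\alpha_1<\beta_1\le\dots\le\alpha_d<\beta_d$ be points of $\T$. Suppose
that, for each $i$, no control $u$ near $u_0$ with $u=u_0$ on
$[\alpha_i,b]$ and $\rk_{\alpha_i}(u)<d$ stalls on
$[\alpha_i,\beta_i]$. Then $u_0$ is a limit of controls with
$\rk_b\ge d$.
\end{lem}

\begin{proof}
We construct $u_1,\dots,u_d$, as close to $u_0$ as we wish, with
$u_i=u_0$ on $[\beta_i,b]$ and $\rk_{\beta_i}(u_i)\ge i$. If
$\rk_{\alpha_i}(u_{i-1})\ge i$, take $u_i=u_{i-1}$. Otherwise this rank
is $i-1<d$, by (R1), so $u_{i-1}$ does not stall. Take a nearby control
with $\rk_{\beta_i}\ge i$ and reset it to $u_0$ on $[\beta_i,b]$. By
(R1), $\rk_b(u_d)\ge d$.
\end{proof}

For $s\le t$ in $\T$, let $\Phi^v_{s,t}(y)$ be the state reached at
time $t$ from the state $y$ at time $s$ under the constant control $v$.
Given a compact set $K$, there is $\varepsilon_0\in(0,1]$ such that
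\begin{equation}
\label{eq:flow}
\Phi^{v'}_{s,t}(y)=y+(t-s)\,\varphi(s,y,v')+O\bigl((t-s)^2\bigr)
\end{equation}
whenever $(\alpha,y_\alpha,v)\in K$,
$\alpha\le s\le t\le\alpha+\varepsilon_0$, $|y-y_\alpha|\le2$ and
$|v'-v|\le1$. The estimate holds for the derivatives of each order in
$(y,v')$. Neither $\varepsilon_0$ nor the constants depend on $\T$.
Indeed, on so short an interval the integral equation is solved by a
contraction. Differentiating it shows that $\Phi^{v'}_{s,t}(y)-y$ and
its derivatives are $O(t-s)$, and substituting this back into the
equation gives \eqref{eq:flow}. We take $\varepsilon_0$ so small that
$|\Phi-y|\le1/2$ and $|\partial_y\Phi-I|\le1/2$. These maps are then
embeddings of the ball.

\begin{lem}
\label{lem:stall}
Let $u\in\U$ have trajectory $y(\cdot)$ and be equal to $v$ on
$[\alpha,\beta)$, where $(\alpha,y(\alpha),v)\in K$ and
$\beta-\alpha\le\varepsilon_0$. Suppose that $u$ stalls on
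$[\alpha,\beta]$. Then there is a submanifold $M$ through $y(\alpha)$,
of dimension $\rk_\alpha(u)$, with the following property. For all
$s<t$ in $\T\cap[\alpha,\beta]$ and all $\gamma$ with $|\gamma|\ge1$,
there is a vector field
\begin{equation}
\label{eq:Y}
Y^\gamma_{s,t}=\partial_u^\gamma\varphi(s,\cdot,v)+O(t-s)
\end{equation}
tangent to $M_s=\Phi^v_{\alpha,s}(M)$. The estimate holds for the
derivatives of each order, with constants that depend only on
$\varphi$, $K$, $\gamma$ and that order.
\end{lem}

\begin{proof}
Let $l=\rk_\alpha(u)$. Choose $w_1,\dots,w_l$, supported in
$[a,\alpha)$, with independent images under $dE_\alpha(u)$. Put
$u_\lambda=u+\sum\lambda_iw_i$, and let $M$ be the set of points
$E_\alpha(u_\lambda)$ with $\lambda$ in a small open ball. If $l=0$,
then $M$ is a point.

Fix $s<t$, and change $u_\lambda$ on $[s,t)$ to a constant $v'$ near
$v$. Since $u$ stalls, (R1) shows that the new control $u'$ has
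$\rk_t(u')\le l$. Put $x=E_s(u_\lambda)\in M_s$. The image of
$dE_t(u')$ contains the $l$-dimensional space
$\partial_y\Phi^{v'}_{s,t}(x)\,T_xM_s$, and hence equals it. It also
contains the columns of $\partial_{v'}\Phi^{v'}_{s,t}(x)$. Therefore the
columns of
$$G(x,v')=\frac1{t-s}\bigl(\partial_y\Phi^{v'}_{s,t}(x)\bigr)^{-1}
\partial_{v'}\Phi^{v'}_{s,t}(x)$$
lie in $T_xM_s$ for all $x\in M_s$ and all $v'$ near $v$. So do their
derivatives in $v'$ at $v$. By \eqref{eq:flow},
$G=\varphi_u(s,\cdot,\cdot)+O(t-s)$ with all derivatives, which gives
\eqref{eq:Y}.
\end{proof}

The next lemma is the main step. The fields it produces are exactly
tangent to $M_s$, so they can be bracketed without any information on
the curvature of $M$. Let $|Y|_{s,N}$ be the largest norm, at the point
$y(s)$, of the derivatives of $Y$ of order at most $N$.

\begin{lem}
\label{lem:approx}
For every $k\ge1$, $X\in\g_k$ and $N\ge0$ there is a constant $\Gamma$,
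depending only on these data, $\varphi$ and $K$, such that the
following holds in the situation of Lemma~\ref{lem:stall}. If
$C\subset[\alpha,\beta]$ is a $k$-cluster with $e(C)\le1$, and
$s=\min C$, then some vector field $Y$, defined near $y(s)$ and tangent
to $M_s$, satisfies
$$|Y-X(s,\cdot,v)|_{s,N}\le\Gamma\,e(C).$$
\end{lem}

\begin{proof}
Let $\mathfrak a_k$ be the set of smooth $X$ for which the assertion
about $k$-clusters holds for all $N$. It is a Lie algebra: brackets of
tangent fields are tangent, and estimates of order $N+1$ for two
fields give an estimate of order $N$ for their bracket, since
$e(C)\le1$. By Lemma~\ref{lem:stall}, $\g_1\subset\mathfrak a_1$. It
remains to show that $X\in\mathfrak a_k$ implies
$X,DX\in\mathfrak a_{k+1}$.

Let $C$ be a $(k+1)$-cluster with halves $C'$ and $C''$ and with
$e(C)\le1$. Put $s=\min C'$ and $t=\min C''$. Since
$t-s\le\diam C\le1$, both $e(C')$ and $e(C'')$ are at most $e(C)$. Let
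$Y'$ and $Y''$ be the approximations of $X$ given by $C'$ and $C''$. The
field $Y'$ shows that $X\in\mathfrak a_{k+1}$.

The map $\Phi=\Phi^v_{s,t}$ sends $y(s)$ to $y(t)$ and $M_s$ onto
$M_t$. Thus the pullback
$\Phi^*Y''=(\partial_y\Phi)^{-1}\,Y''\circ\Phi$ is tangent to $M_s$, and
so is
$$Y=\frac{\Phi^*Y''-Y'}{t-s}\, .$$
By \eqref{eq:flow}, pullback is uniformly bounded from
$|\cdot|_{t,N}$ to $|\cdot|_{s,N}$, and
$$\Phi^*X(t,\cdot,v)=X(s,\cdot,v)+(t-s)\,DX(s,\cdot,v)
+O\bigl((t-s)^2\bigr)$$
with all derivatives. It follows that
$$|Y-DX(s,\cdot,v)|_{s,N}
=O\Bigl(t-s+\frac{e(C')+e(C'')}{t-s}\Bigr)=O(e(C)).$$
Hence $DX\in\mathfrak a_{k+1}$.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:finite})
By compactness there are $X_1,\dots,X_q\in\g_r$ and $\eta>0$ with the
following property: any $q$ vectors within distance $\eta$ of their
respective values at a point of $K$ span a space of dimension at least
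$d$. Let $\Gamma$ serve for all the $X_j$ in Lemma~\ref{lem:approx},
with $N=0$. Choose $\varepsilon\le\varepsilon_0$ with
$\Gamma\varepsilon\le\eta$.

Suppose that $u$ is near $u_0$, agrees with it on $[\alpha_i,b]$, and
stalls on $[\alpha_i,\beta_i]$. Then
$(\alpha_i,E_{\alpha_i}(u),v_i)\in K$. Lemma~\ref{lem:approx}, applied
to $C_i$, gives $d$ independent vectors tangent to $M$ at
$E_{\alpha_i}(u)$. Thus $\rk_{\alpha_i}(u)\ge d$, and
Lemma~\ref{lem:ind} applies.
\end{proof}

\begin{lem}
\label{lem:cl}
Let $c\in\T^{(k)}$, $k\ge1$, and let $\delta,\varepsilon>0$. Then
$(c-\delta,c)$ or $(c,c+\delta)$ contains a $k$-cluster with error at
most $\varepsilon$.
\end{lem}

\begin{proof}
We may assume $\delta\le\varepsilon/2$. One of the two intervals
contains two points $c'<c''$ of $\T^{(k-1)}$. For $k=1$ they form the
cluster. For $k>1$, put $h=c''-c'$. By induction the same interval
contains $(k-1)$-clusters $C'$ and $C''$, within distance $h/4$ of $c'$
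and $c''$ respectively, with errors at most $\varepsilon h/8$. Then
$e(C'\cup C'')\le\delta+\varepsilon/2\le\varepsilon$.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:main})
Put $v=\bar u_0(c)$ and $d=\dim\g_r(c,y_0(c),v)$. We may assume
$d\ge1$. Let $K$ be a compact neighborhood of $(c,y_0(c),v)$ on which
$\dim\g_r\ge d$, and take $\varepsilon$ from Theorem~\ref{thm:finite}.
Let $\eta>0$ be so small that the ball of radius $\eta$ about $u_0$ lies
in $\U$.

Define $u_1=v$ for $0<|t-c|<\delta$, and $u_1=u_0$ elsewhere. For small
$\delta$ we have $\|u_1-u_0\|<\eta$, and $(t,E_t(u_1),v)$ is interior to
$K$ for $|t-c|<\delta$. Apply Lemma~\ref{lem:cl} $d$ times, in
successively smaller neighborhoods of $c$. This gives $d$ $r$-clusters
with errors at most $\varepsilon$, whose convex hulls are disjoint and
lie in $\{0<|t-c|<\delta\}$. By Theorem~\ref{thm:finite} there is a
control $u$ with $\|u-u_0\|<\eta$ and $\rk_b(u)\ge d$.

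By Lusin's theorem, $u-u_0$ is the $L^1$ limit of continuous functions
$w_j$ with $\|w_j\|<\eta$. By (R2), $\rk_b(u_0+w_j)\ge d$ for large $j$.
\end{proof}


\subsection{Analytic systems on time scales}
\label{sub:an}

The depth can be arbitrarily large in a fixed dimension. For analytic
systems, the dimension nevertheless bounds the number of derived sets
that are needed.

\begin{thm}
\label{thm:an}
Let $\varphi$ be real analytic and satisfy the rank condition. If
$\T^{(n+2)}\ne\emptyset$, then the system is generically normal on $\T$.
\end{thm}

\begin{proof}
We use the following properties of bounded subanalytic sets
\cite{DM}. They have finite stratifications by analytic manifolds. They
are stable under Boolean operations and closure, and under imposing
semialgebraic conditions on the tangent spaces of strata and the values
of analytic maps. Closure preserves dimension. Finally, such a set of
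dimension at most $n$ has only finitely many slices
$\{t=\text{const}\}$ of dimension $n$.

Let $c\in\T^{(n+2)}$, $u_0\in\U_{rd}$ and $v=\bar u_0(c)$. Let $Q$ be a
closed box centered at $(c,E_c(u_0))$, and put
$\mathcal N=Q\times\{1/4\le|\psi|\le4\}\subset\R^{2n+1}$. With the
control frozen at $v$, define
$$h_X(t,y,\psi)=\psi X(t,y,v),\qquad
Z=\partial_t+\varphi\cdot\partial_y-(\psi\varphi_y)\cdot\partial_\psi .$$
Then $Zh_X=h_{DX}$, and the Poisson bracket of $h_X$ and $h_Y$ in
$(y,\psi)$ is $\pm h_{[X,Y]}$.

Step 1: We construct compact subanalytic sets
$S_1\supset\dots\supset S_{n+1}$ with $\dim S_k\le2n+1-k$. Let $S_1$ be
the common zero set in $\mathcal N$ of the $h_X$ with
$X=\partial_u^\gamma\varphi$, $|\gamma|\ge1$. By the rank condition these
analytic functions do not all vanish identically, so $\dim S_1\le2n$.

Given $S_k$, stratify it, and let $R_k$ be the union of the strata of
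dimension $2n+1-k$. This set is open in $S_k$. Let $G_k$ be the set of
$z\in R_k$ such that $Z(z)\in T_zR_k$ and $T_zR_k\cap\{dt=0\}$ is a
coisotropic subspace of $\R^{2n}$.

The set $G_k$ has empty interior in $R_k$. Otherwise it contains a
nonempty open piece $\Omega$ of $R_k$. The field $Z$ is tangent to
$\Omega$, so the slices of $\Omega$ are manifolds, and they are
coisotropic. The functions vanishing on $\Omega$ are therefore stable
under $Z$ and under Poisson brackets. Since $\Omega\subset S_1$, they
include $h_X$ for all $X\in\g$. This contradicts the rank condition,
because $\psi\ne0$. We may thus take for $S_{k+1}$ the closure of
$(S_k\setminus R_k)\cup G_k$. Let $F$ be the finite set of times at
which the slice of $S_{n+1}$ has dimension $n$.

Step 2: We exclude stalling. Define $u_1$ as in the proof of
Theorem~\ref{thm:main}, with $\delta$ small and $K=Q\times\{v\}$. The
point $c$ is a limit of points of $\T^{(n+1)}\setminus F$ different
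from $c$. Hence $\{0<|t-c|<\delta\}$ contains $n$ disjoint intervals
$[\alpha,\beta]$, with endpoints in $\T$, for each of which
$\T_0=\T\cap[\alpha,\beta]$ satisfies
$\T_0^{(n+1)}\not\subset F$.

Suppose that a control near $u_1$, equal to $v$ on $[\alpha,\beta)$ and
with $\rk_\alpha<n$, stalls on such an interval. Take $M$ from
Lemma~\ref{lem:stall}. For $x\in M$ and $\psi\perp T_xM$ with
$1/2<|\psi|<2$, put
$$z(t)=\Bigl(t,\ \Phi^v_{\alpha,t}(x),\
\psi\bigl(\partial_y\Phi^v_{\alpha,t}(x)\bigr)^{-1}\Bigr),
\qquad t\in\T_0 .$$
These curves lie in $\mathcal N$ if $\delta$ and $M$ are small. For
fixed $t$, their values fill $\{t\}\times\Lambda_t$, where $\Lambda_t$ is
a nonempty open part of the conormal bundle of $M_t$. It is a
Lagrangian manifold, of dimension $n$. By \eqref{eq:flow},
\begin{equation}
\label{eq:sec}
z(t')-z(t)=(t'-t)Z(z(t))+O(|t'-t|^2).
\end{equation}

We claim that $\{t\}\times\Lambda_t\subset S_k$ for $t\in\T_0^{(k)}$,
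$1\le k\le n+1$. The covector of $z(s)$ annihilates $Y^\gamma_{s,s'}$.
Letting $s<s'$ tend to $t$ in \eqref{eq:Y} gives the case $k=1$. Now
assume the claim for $k$, and let $t\in\T_0^{(k+1)}$. If
$z(t)\notin R_k$, then $z(t)\in S_{k+1}$. If $z(t)\in R_k$, let $t'\to t$
in $\T_0^{(k)}$. Then \eqref{eq:sec} shows that $Z$ is tangent to $R_k$
at $z(t)$. Moreover $T_{z(t)}R_k\cap\{dt=0\}$ contains the tangent space
of $\Lambda_t$, and is therefore coisotropic. So
$z(t)\in G_k\subset S_{k+1}$, and the claim is proved.

The claim gives $\T_0^{(n+1)}\subset F$, a contradiction. By
Lemma~\ref{lem:ind}, $u_1$ is a limit of normal controls. We return to
rd-continuous controls as in the proof of Theorem~\ref{thm:main}.
\end{proof}


\subsection{The higher-order problem and sharpness}
\label{sub:HO}

Let $b_0=1$ and $b_1,\dots,b_r\in C^\infty(\R)$. Consider the linear
system
\begin{equation}
\label{eq:HO}
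x_j^\Delta=-x_{j+1}\quad(0\le j<r),\qquad
z^\Delta=\sum_{j=0}^rb_j(t)x_j,
\end{equation}
with state $y=(x_0,\dots,x_{r-1},z)\in\R^{r+1}$ and control $u=x_r$. It
is the side condition of a variational problem of order $r$ in $x=x_0$
with an isoperimetric constraint on
\begin{equation}
\label{eq:iso}
\int_a^b\sum_{j=0}^r(-1)^jb_j(t)\,x^{\Delta^j}(t)\,\Delta t .
\end{equation}
The classical Euler--Lagrange expression of this integrand is
$\mathcal E=\sum_{j=0}^rb_j^{(j)}$. The matrix $\varphi_y$ of
\eqref{eq:HO} is nilpotent, so every control belongs to $\U$.

\begin{thm}
\label{thm:HO}
For every $r\ge1$ there are a time scale $\T$, with $a=0$, $b=1$ and
$\T^{(r)}=\{1\}$, and smooth coefficients with $\mathcal E>0$ on $\R$,
such that:
\begin{enumerate}
\item[(a)] system \eqref{eq:HO} has depth at most $r+1$;
\item[(b)] for some nowhere vanishing $\psi$ on $\T$, the quantity
$\psi(t)y(t)$ is constant along every trajectory. In particular, no
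control is normal.
\end{enumerate}
\end{thm}

\begin{rem}
On this time scale the integral \eqref{eq:iso} depends only on
boundary values, although its classical Euler--Lagrange expression
never vanishes. By Corollary~\ref{cor:lin} and the proof of (a), this
cannot happen when $\T^{(r+1)}\ne\emptyset$.
\end{rem}

\begin{thm}
\label{thm:iff}
For a time scale $\T$ and an integer $r\ge1$, the following are
equivalent:
\begin{enumerate}
\item[(a)] $\T^{(r)}\ne\emptyset$;
\item[(b)] every smooth system of depth at most $r$, in any dimension,
is generically normal on every time scale homeomorphic to $\T$.
\end{enumerate}
If (a) fails, there is a counterexample to (b) in which every control
belongs to $\U$ and none is normal, whatever the initial state.
\end{thm}

To construct the examples we encode the coefficients in the monic
polynomial $W_t(\xi)=\sum_{j=0}^rb_j(t)\xi^{r-j}$. In a well-ordered
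time scale every point other than $b$ is right-scattered.

\begin{lem}
\label{lem:model}
For every $r\ge1$ there are a well-ordered time scale $\T$ with $a=0$,
$b=1$ and $\T^{(r)}=\{1\}$, smooth coefficients with
$\inf_\R\mathcal E>0$, and real monic polynomials $P_t(\xi)$ of degree
$r$, continuous in $t\in\T$, such that $P_t(0)\ne0$ at isolated points
$t$ and
\begin{equation}
\label{eq:rec}
P_t(\mu(t))=0,\qquad
P_{\sigma(t)}=\frac{\xi P_t}{\xi-\mu(t)}+W_{\sigma(t)}-W_t
\qquad(t\in\T,\ t<1).
\end{equation}
\end{lem}

\begin{proof}
For $r=1$ take $\T=\{1-2^{-j}:j\ge0\}\cup\{1\}$, $W_t=\xi-t/2$ and
$P_t=\xi-(1-t)/2$. Then $\mathcal E=1/2$.

Suppose that $(\T,W,P)$ has been found for $r$. The pair
$(\xi W,\xi P)$ satisfies \eqref{eq:rec} in degree $r+1$, with the same
$\mathcal E$. We perturb it so that each isolated point is replaced by
an increasing sequence and its limit.

Step 1: The sequence. Fix an isolated point $t$, and write $\mu=\mu(t)$,
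$t^+=\sigma(t)$ and $\kappa=P_t(0)\ne0$. Constants in $O(\cdot)$ may
depend on $t$. For small $\varepsilon>0$ and $|\lambda|\le\varepsilon$,
put $t_0=t$, $m_{-1}=\varepsilon$ and $G_0=P_t+\lambda$. Define
recursively
\begin{gather*}
\widehat P_{t_j}=\xi G_j-\varepsilon\kappa\,m_{j-1},\qquad
m_j=\text{the root of $\widehat P_{t_j}$ in $(0,\varepsilon]$},\\
t_{j+1}=t_j+m_j,\qquad
G_{j+1}=\frac{\widehat P_{t_j}}{\xi-m_j}+W_{t_{j+1}}-W_{t_j}.
\end{gather*}
We check that this is well defined. While $G_j$ stays in a fixed small
neighborhood of $P_t$, the derivative of $\xi G_j(\xi)/\kappa$ is at
least $1/2$ on $[0,\varepsilon]$. So $m_j$ exists, is unique, depends
continuously on $\lambda$, and satisfies
$0<m_j\le2\varepsilon m_{j-1}$. Also
$$\frac{\widehat P_{t_j}}{\xi-m_j}
=G_j+m_j\,\frac{G_j(\xi)-G_j(m_j)}{\xi-m_j},$$
so $G_{j+1}$ is monic of degree $r$ and $G_{j+1}=G_j+O(m_j)$. For small
$\varepsilon$ the recursion therefore continues indefinitely, with
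$\sum_{j\ge0}m_j\le4\varepsilon^2<\mu/4$ and
$G_j=P_t+\lambda+O(\varepsilon^2)$.

The limits $c=\lim t_j$ and $G=\lim G_j$ are uniform in $\lambda$, and
hence continuous in $\lambda$. Since $P_t(\mu)=0$, we have
$G(t^+-c)=\lambda+O(\varepsilon^2)$. By the intermediate value theorem
we can fix $\lambda$ so that $G(t^+-c)=0$. Put $\widehat P_c=\xi G$.

Step 2: The correction of $W$. Let
$\ell(\tau)=\lambda\xi-\varepsilon^2\kappa-\varepsilon\kappa(\tau-t)$
and
$$\Theta^+=\ell(c)+\xi(W_c-W_t)
+\xi^2\Bigl(\frac{P_t}{\xi-\mu}-\frac{G}{\xi-(t^+-c)}\Bigr).$$
Both are polynomials in $\xi$ of degree at most $r$, and
$\Theta^+=O(\varepsilon)$. Using cutoff functions independent of
$\varepsilon$, choose a smooth function $\Theta_t$ on $\R$, with values
in such polynomials, such that
$$\Theta_t(\tau)=
\begin{cases}
0,&\tau\le(\rho(t)+t)/2,\\
\ell(\tau),&t\le\tau\le t+\mu/4,\\
\Theta^+,&\tau\ge t+\mu/2 .
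\end{cases}$$
For $t=0$ the first range is replaced by $\tau\le-1$. Every $C^N$ norm
of $\Theta_t$ is $O(\varepsilon)$. Note that
$\widehat P_t=\xi P_t+\Theta_t(t)$.

Step 3: Summation. Enumerate the isolated points and fix $\eta>0$. At
the $i$th point $t$ choose $\varepsilon$ so small that
$\|\Theta_t\|_{C^{i+r+1}}\le2^{-i}\eta$, and that all the polynomials
$\widehat P$ of Step 1 are within $2^{-i}$ of $\xi P_t$. Let
$\widehat\T$ be $\T$ together with all the points $t_j$ and $c$. Put
$$\widehat W=\xi W+\sum_t\Theta_t,\qquad
\widehat P_s=\xi P_s\quad\text{for }s\in\T^{(1)} .$$
Then $\widehat W$ is smooth and monic of degree $r+1$, and
$\inf\widehat{\mathcal E}>0$ if $\eta$ is small. The set $\widehat\T$ is
compact and well ordered, and $\widehat P$ is continuous on it. The map
that fixes $\T^{(1)}$ and sends each isolated $t$ to its point $c$ is a
homeomorphism of $\T$ onto $\widehat\T^{(1)}$. Hence
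$\widehat\T^{(r+1)}=\{1\}$. The isolated points of $\widehat\T$ are the
$t_j$, and $\widehat P_{t_j}(0)=-\varepsilon\kappa m_{j-1}\ne0$.

The first condition in \eqref{eq:rec} holds by construction. We verify
the second on the three kinds of gaps of $\widehat\T$. Across
$(t_j,t_{j+1})$ the increment of $\widehat W$ is
$\xi(W_{t_{j+1}}-W_{t_j})-\varepsilon\kappa m_j$, and the condition is
the recursion of Step 1. Across $(s,s^+)$, with $s\in\T^{(1)}$ and
$s^+=\sigma(s)$, the increment is
$\xi(W_{s^+}-W_s)+\Theta_{s^+}(s^+)$, and the condition follows from
the old one multiplied by $\xi$. Across $(c,t^+)$ the increment is
$$\xi(W_{t^+}-W_c)+\Theta^+-\ell(c)+\Theta_{t^+}(t^+).$$
Adding $\xi\widehat P_c/(\xi-(t^+-c))$ to it gives
$$\xi(W_{t^+}-W_t)+\frac{\xi^2P_t}{\xi-\mu}+\Theta_{t^+}(t^+)
=\xi P_{t^+}+\Theta_{t^+}(t^+)=\widehat P_{t^+},$$
as required.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:HO})
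Take the data of Lemma~\ref{lem:model}.

(a) In the notation of Corollary~\ref{cor:lin}, suppose that a covector
annihilates $B_0,\dots,B_r$ at some $t_0\in\R$. Extend it to a solution
$(-q_0,\dots,-q_{r-1},\nu)$ of the ordinary adjoint equation. Then $\nu$
is constant and $q_j'=\nu b_j+q_{j-1}$, with $q_{-1}=0$. The product of
this solution with $B_k$ is the $k$th derivative of
$h=\nu b_r+q_{r-1}$. Since $h^{(r)}=\nu\mathcal E$, we get $\nu=0$. Then
$q_{r-1-k}(t_0)=h^{(k)}(t_0)=0$ for $k<r$, so the covector is zero.

(b) Write $p=P-W=\sum_{j=0}^{r-1}p_j\xi^{r-1-j}$. At $t<1$,
\eqref{eq:rec} says that $(\xi-\mu)p^\Delta=P$, or equivalently
$\xi p^\Delta=W+p^\sigma$. Comparing coefficients, with $p_{-1}=0$, we
obtain
$$p_j^\Delta=b_j+p_{j-1}^\sigma\quad(0\le j<r),\qquad
b_r+p_{r-1}^\sigma=0 .$$
By the product rule, $z-\sum_{j<r}p_jx_j$ has zero increment across
every gap, along any trajectory. This function is continuous and $\T$
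is well ordered, so it is constant by transfinite induction. Take
$\psi=(-p_0,\dots,-p_{r-1},1)$.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:iff})
Corollary~\ref{cor:SJ} shows that (a) implies (b). Suppose that
$\T^{(r)}=\emptyset$. The last nonempty derived set $\T^{(k)}$ has
$k<r$ and consists of finitely many points, say $p$. By
Theorem~\ref{thm:MS}, it is enough to find a counterexample of depth at
most $k+1$ on some time scale with the same $k$ and $p$.

If $k=0$, take $m=1$ and $\varphi=(u,u^2,\dots,u^p)$. The depth is one,
and $E_b$ maps into $\R^p$ but depends on only $p-1$ numbers.

Let $k\ge1$. Take the time scale $\T_k$, the system $A(t)y+B(t)u$ and
the covector $\psi$ given by Theorem~\ref{thm:HO} for $k$. Put
$$\widetilde\T=\bigcup_{i=0}^{p-1}(\T_k+3i)\ \cup\
\{3i+2:0\le i\le p-2\}.$$
Its $k$th derived set has $p$ points. Modify $A$ and $B$ outside a
neighborhood of $[0,1]$ so that they are smooth and $3$-periodic,
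$I+A(2)$ is invertible, and
\begin{equation}
\label{eq:bridge}
\psi(0)\,(I+A(2))\,(I+A(1))=\psi(1).
\end{equation}
This is possible because $\psi(0)$ and $\psi(1)$ are nonzero and
$I+A(1)$ is invertible. Let $\chi$ be a smooth function that vanishes
exactly on $[0,1]+3\mathbb Z$. With a scalar control $u$, consider
$$y_j^\Delta=A(t)y_j+B(t)u^j+\chi(t)f_j(u),\qquad
y_j\in\R^{k+1},\quad j=1,\dots,2p,$$
where the components of $f_1,\dots,f_{2p}$ are pairwise distinct powers
of $u$ with exponents greater than $2p$. Every control belongs to $\U$.

At any point, the derivatives $\partial_u^\gamma\varphi$ span the same
space as the coefficients of the positive powers of $u$. The same is
true after applying $D$ any fixed number of times. Hence $\g_1$ has
full rank where $\chi\ne0$, and $\g_{k+1}$ has full rank where $\chi=0$,
by Theorem~\ref{thm:HO}(a). On each copy of $\T_k$ the quantities
$\psi(t-3i)y_j(t)$ are conserved. By \eqref{eq:bridge}, the $2p$ numbers
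$\psi(1)y_j(b)$ are then smooth functions of the $2p-2$ control values
$u(3i+1)$ and $u(3i+2)$, $0\le i\le p-2$. Thus $dE_b$ is never onto.
\end{proof}


\subsection{Polynomial systems on time scales}
\label{sub:poly}

The preceding construction uses cutoff functions. If the depth is not
prescribed, polynomial systems already fail, and they do so on explicit
time scales. For $k\ge1$, let $\B_k$ be the set of numbers in $[0,1]$
that are sums of at most $k$ distinct powers of $2$. It is compact, and
$\B_k^{(k)}=\{0\}$.

\begin{thm}
\label{thm:poly}
For every $n\ge1$ there is a polynomial system in $\R^n$, affine in the
control and satisfying the rank condition, with the following property.
On $\B_n$, with $y_a=0$, all controls belong to $\U$ and have the same
trajectory.
\end{thm}

\begin{cor}
Every polynomial system satisfying the rank condition is generically
normal on every time scale homeomorphic to $\T$ if and only if
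$\T^{(k)}\ne\emptyset$ for all $k$.
\end{cor}

\begin{proof}
Sufficiency is Corollary~\ref{cor:SJ}(b). Conversely, suppose that
$\T^{(k)}$ has exactly $p\ge1$ points. By Theorem~\ref{thm:MS}, $\T$ is
homeomorphic to $\B_{k+1}\cap[2^{-p},1]$ if $k\ge1$, and to
$\B_1\cap[2^{1-p},1]$ if $k=0$. Restrict the system of
Theorem~\ref{thm:poly} for $n=k+1$ to this set, with the initial state
on its single trajectory.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:poly})
Write $t\in\B_n$ as $x_1+\dots+x_n$, listing its powers of $2$ in
decreasing order and then zeros. Put $S_0=0$, $S_i=x_1+\dots+x_i$ and
$\ell_i(\theta)=S_{i-1}+x_i\theta$. Then
$\B_n\cap[S_{i-1},S_i]=\ell_i(\B_{n-i+1})$. For $p\ge1$ it follows that
\begin{equation}
\label{eq:sp}
\int_0^t\tau^{p-1}\Delta\tau-\frac{t^p}{p}=s_p(x):=
\sum_{i=1}^nx_i\int_{\B_{n-i+1}}\ell_i(\theta)^{p-1}\Delta\theta
-\frac{S_n^p}{p}\, .
\end{equation}
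Each $s_p$ is a real homogeneous polynomial of degree $p$ in $x$, or is
zero.

Step 1: The only common zero of the $s_p$ in $\mathbb C^n$ is the
origin. Suppose that $x\ne0$ is a common zero, and let $x_i$ be its
first nonzero entry. Let $\nu$ be the sum over $j\ge i$ of $x_j$ times
the image under $\ell_j$ of the $\Delta$-measure of $\B_{n-j+1}$. This
complex measure is carried by the countable compact set
$$K=\ell_i(\B_k)\cup K_1,\qquad k=n-i+1,\qquad
K_1=\bigcup_{j>i}\ell_j(\B_{n-j+1}).$$
Its moments are $\int\zeta^{p-1}d\nu=S_n^p/p$. Hence its Cauchy
transform $C(w)=\int(w-\zeta)^{-1}d\nu(\zeta)$ satisfies
\begin{equation}
\label{eq:cauchy}
C'(w)=\frac1w-\frac1{w-S_n}
\end{equation}
for large $|w|$. The complement of $K\cup\{0,S_n\}$ is connected, so
\eqref{eq:cauchy} holds throughout it.

The $k$th derived set of $K_1$ is empty. The isolated points
$\theta<1$ of $\B_k$ are dense in $\B_k\setminus\{1\}$, whose $k$th
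derived set is not empty. So one of them has
$\zeta_0=\ell_i(\theta)\notin K_1$. This point is isolated in $K$, and
$\nu(\{\zeta_0\})=x_i\mu(\theta)\ne0$. Thus $C'$ has a double pole at
$\zeta_0$, contrary to \eqref{eq:cauchy}.

Step 2: An algebraic relation. By Hilbert's basis theorem, finitely many
of the $s_p$ already have no common zero except the origin. They are
homogeneous, so $\R[x]$ is a finite module over the algebra they
generate. That algebra therefore has dimension $n$. By Noether
normalization it is finite over the algebra generated by $n$ real
linear combinations $\tilde s_i=\sum_pc_{ip}s_p$. Consequently there is
a real polynomial $g(t,s)$, monic in $t$ of some degree $N\ge1$, with
$g(S_n,\tilde s(x))\equiv0$.

Step 3: The system. Put
$$\Pi_i(t)=\sum_pc_{ip}\frac{t^p}{p},\qquad
h(t,y)=g\bigl(t,y-\Pi(t)\bigr),\qquad
\varphi=\Pi'(t)+h(t,y)^2u,$$
with $u\in\R^n$. By \eqref{eq:sp}, the function
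$y_*(t)=\int_0^t\Pi'(\tau)\Delta\tau$ satisfies $h(t,y_*(t))=0$ on
$\B_n$. It is thus the trajectory of every control. Since $\varphi_y=0$
along it, it is regressive.

To check the rank condition, fix $v$. Then $D=D_0+[h^2v,\cdot\,]$, where
$D_0=\partial_t+\Pi'\cdot\partial_y$. The field $h^2v$ is a linear
combination of the generators $h^2e_i$, where $e_1,\dots,e_n$ is the
standard basis. So the restriction of $\g$ to $u=v$ is stable under
$D_0$. Since $D_0$ annihilates $y-\Pi(t)$, we have
$D_0^{2N}(h^2e_i)=(2N)!\,e_i$, and the rank condition follows.
\end{proof}


\section{An example}
\label{sec:ex}

Explicit dependence on $t$ is not what causes the loss of normality.
Let $x,z\in\R^2$, $w\in\R$ and $u\in\R^3$, and put
$f(u)=(2-u_2u_3,\,u_1u_3)$ and $g(u)=(u_1,u_2)$. Consider the autonomous
polynomial system
\begin{equation}
\label{eq:ex}
x^\Delta=f(u),\qquad z^\Delta=g(u),\qquad
w^\Delta=f(u)\cdot z+x\cdot g(u)-z_1 .
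\end{equation}
On any time scale every control belongs to $\U$.

Lie brackets may be computed in any coordinates. With
$\tilde w=w-x\cdot z$, the corresponding differential equation becomes
$x'=f(u)$, $z'=g(u)$, $\tilde w'=-z_1$. Thus $\g_1$ spans the $x$ and $z$
directions, and $\g_2$ adds the direction of $\tilde w$. By
Corollary~\ref{cor:SJ}, system \eqref{eq:ex} is generically normal
whenever $\T^{(2)}\ne\emptyset$. This includes the Cantor set and the
countable time scale $\B_2$.

On the other hand, $f(u)\cdot g(u)=2u_1$, and the product rule gives
$$\bigl(w-x\cdot z+tz_1\bigr)^\Delta
=\bigl(\sigma(t)-2\mu(t)\bigr)u_1 .$$
On $\B_1=\{0\}\cup\{2^{-j}:j\ge0\}$ we have $\sigma(t)=2t=2\mu(t)$, so
the right-hand side vanishes. Every trajectory is then an abnormal
extremal, for every Lagrangian and every initial state.


\section{Conclusion}

For smooth systems of depth at most $r$, the condition
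$\T^{(r)}\ne\emptyset$ is the exact topological requirement for generic
normality among regressive trajectories. It plays for the Lagrange
problem the role that the count of $2r+1$ points plays in \cite{FT} for
the higher-order problem. In particular, the classical rank test can be
used unchanged on every uncountable compact time scale, including those
of measure zero.

The results have limits. For nonlinear dynamics a particular minimizer
may still be abnormal, as in continuous time. Theorem~\ref{thm:iff}
classifies topological types, and an individual time scale with
$\T^{(r)}=\emptyset$ may be adequate for metric reasons, as in
Theorem~\ref{thm:finite}. Finally, Theorems~\ref{thm:an} and
\ref{thm:poly} leave one case open: we do not know whether
$\T^{(n+1)}\ne\emptyset$ suffices for analytic systems in $\R^n$.


\end{document}
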